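# The Price of Node-Disjoint Paths between Sets in Networks with Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan and Vetta proved that, under metric costs, a simple $k$-edge connected network can be replaced by a $k$-node connected one at a constant factor in cost. We determine how far this equivalence extends to paths between *sets* of nodes, where the paths have distinct first nodes and distinct last nodes. For infinitely many $k$, we construct a metric with $O(\log k)$ node sets and a simple network that joins every two of the sets by $k$ edge-disjoint paths. Any network that joins them by even a fixed fraction of $k$ node-disjoint paths costs $\Omega(\sqrt{\log k})$ times as much. This bound is tight. For fixed $\epsilon>0$ and any $r\ge2$, every simple network with metric costs has a bounded-degree replacement, on the same nodes and of $O(\sqrt{\log r})$ times the cost, in which any two sets formerly joined by $k\le r$ edge-disjoint paths are joined by at least $(1-\epsilon)k$ node-disjoint paths. The upper bound is an existence result, and it fails for $\epsilon=0$.

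## 1 Introduction

A *metric graph* is a complete graph on a set $V$ of $n$ nodes, with non-negative edge costs $c$ that obey the triangle inequality. For a graph $H$ on $V$, let $c(H)$ be the total cost of its edges.

Cheriyan and Vetta [5] showed that protection against node failures in a metric graph costs little more than protection against edge failures. For every simple $k$-edge connected spanning subgraph $H$, there is a $k$-node connected spanning subgraph of cost at most $24c(H)$. The same factor applies when only a set of terminals has to be connected. For arbitrary requirements between pairs of nodes, their analysis gives a factor $O(\log r_{\max})$, where $r_{\max}$ is the largest requirement.

Menger's theorem applies to pairs of sets as well as to pairs of nodes, and we ask whether this comparison of costs does too. Requirements between sets arise when a client is attached to a network at several given nodes and does not itself relay traffic.

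Let $A,B\subseteq V$. An *$A,B$-path* starts in $A$ and ends in $B$; a node of $A\cap B$ is such a path by itself. We consider only families of $A,B$-paths with distinct first nodes and distinct last nodes. This is the counterpart of simplicity in [5], since edge-disjoint paths in a simple graph leave a node through distinct neighbours. The largest size of such a family in $H$ is denoted

- $\lambda_H(A,B)$ if the paths must be edge-disjoint,
- $\kappa_H(A,B)$ if they must be node-disjoint, and
- $\kappa^\circ_H(A,B)$ if no node may be an interior node of two of them.

In a family of the last kind, each node lies on at most three paths. Hence $\kappa_H\le\kappa^\circ_H\le3\kappa_H$ by Menger's theorem.

We show that no constant factor is possible for sets. This holds for a uniform requirement, and it persists if we accept any fixed fraction of that requirement. We also find the correct factor, which is the square root of a logarithm.

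**Theorem 1** *Let $s\ge8$ be a power of two, let $n=s2^{s^2}$, and let $k=n/64$, so that $s=\Theta(\sqrt{\log k})$. There are a metric graph on $n$ nodes, a family $\mathcal A$ of $2s^2$ node sets, and a simple graph $H$ of positive cost with the following properties.*

*(i) $\lambda_H(A,B)\ge k$ for all distinct $A,B\in\mathcal A$.*

*(ii) If $0<\gamma\le1$ and a graph $H'$ has $\kappa_{H'}(A,B)\ge\gamma k$ for all distinct $A,B\in\mathcal A$, then $c(H')\ge2^{-17}\gamma^2s\cdot c(H)$.*

**Theorem 2** *Let $H$ be a simple subgraph of a metric graph on $V$, let $r\ge2$ be an integer, and let $0<\epsilon\le1$. There is a simple graph $H'$ on $V$, of maximum degree $2^{O(1/\epsilon)}$ and cost at most $2^{O(1/\epsilon)}\sqrt{\log r}\cdot c(H)$, such that for all $A,B\subseteq V$,*

*(i) $\kappa_{H'}(A,B)\ge\min\{r,\ (1-\epsilon)\lambda_H(A,B)\}$, and*

*(ii) $\kappa^\circ_{H'}(A,B)\ge\min\{r,\ \lambda_H(A,B)\}$.*

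One graph $H'$ serves all pairs of sets, and the factor does not depend on $n$.

**Corollary 3** *Fix $0<\gamma<1$. Let $\Pi(r)$ be the least number such that every simple subgraph $H$ of every metric graph has a replacement $H'$ with $c(H')\le\Pi(r)c(H)$ and $\kappa_{H'}(A,B)\ge\gamma\min\{r,\lambda_H(A,B)\}$ for all $A,B$. Then $\Pi(r)=\Theta(\sqrt{\log r})$ as $r\to\infty$. The same holds with $\kappa^\circ$ in place of $\kappa$ and $\gamma=1$.*

**Remarks:** The loss of $\epsilon$ in Theorem 2(i) is unavoidable: without it, the factor is at least $r/2$ (see Appendix 1). We make no claim about the running time of the construction. Theorem 1 compares optimal costs for requirements between sets. It is not a hardness result, and it gives no lower bound for requirements between single nodes.

### Previous work

Bienstock, Brickell and Monma [2] compared node and edge connectivity in metric graphs for constant $k$, and Cheriyan and Vetta [5] removed the dependence on $k$. Constant-factor approximation algorithms for the metric spanning problem appear in [7, 9]. Without the triangle inequality, even the version with a set of terminals is very hard to approximate [8]. All of these papers treat requirements between single nodes, and we know of no earlier treatment of our question for sets.

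The closest work in technique concerns vertex cut sparsifiers, introduced by Moitra [14]. These are weighted graphs on $q$ terminals that approximate the minimum cuts between terminal subsets in a larger graph. Charikar, Leighton, Li and Moitra [4] studied the $d$-dimensional hypercube with a pendant edge of capacity $\sqrt d$ at each node. They obtained a lower bound of $\Omega(\log^{1/4}q)$ for arbitrary sparsifiers, and $\Omega(\sqrt{\log q})$ for those obtained from contractions. The graph in Theorem 1 is a version of theirs, but our analysis uses node-disjointness and applies to every $H'$. Makarychev and Makarychev [13] raised the bound for arbitrary sparsifiers to $\Omega(\sqrt{\log q}/\log\log q)$ through a connection with Lipschitz extension. Recently, Naor [16] proved an upper bound of $O(\sqrt{\log q})$; see also [18].

Our upper bound balances the smoothing effect of a random walk against the short distance it travels. This idea comes from Ball's work on Lipschitz extension [1] and its continuations [17, 18]. The smoothing estimate, Proposition 10, is a variant of the theorem of Kwok and Lau [10] that the $t$th power of a lazy regular graph gains a factor of order $\sqrt t$ in expansion. The sparsifier results concern edge cuts and allow fractional weights and large degrees. We need an unweighted graph of constant degree, at a cost governed by $r$ alone. The main additional tool is a convex program that assigns a length scale to each node.

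Section 2 collects the tools and sketches the upper bound. Section 3 proves Theorem 1. Section 4 constructs a bounded-degree network with large edge cuts, and Section 5 derives Theorem 2 and Corollary 3.

## 2 Preliminaries and an overview of the construction

Intermediate graphs may have parallel edges, weights or directions. For a node set $S$, let $d_G(S)$ be the number, or total weight, of edges of $G$ with exactly one end in $S$. Directions are ignored here. Define
$$f_G(S)=\min_{U\subseteq V}\bigl(d_G(U)+|S\triangle U|\bigr).$$
Clearly $f_G(S)\le f_G(S')+|S\triangle S'|$. The max-flow min-cut theorem gives $\lambda_H(A,B)=\min_U(d_H(U)+|A-U|+|B\cap U|)$. Consequently,
$$\lambda_H(A,B)\le f_H(S)+|A-S|+|B\cap S|\qquad\text{for all }S\subseteq V.\tag{1}$$
A function $m$ on $V$ is *Lipschitz* if $|m(u)-m(v)|\le c(u,v)$ for all $u,v$.

We use the following known results.

**(A)** (Carne [3], Varopoulos [21]; see [12, Ch. 13].) If $x,x'$ are at distance $D$ in a graph, then simple random walk from $x$ is at $x'$ after $i\ge1$ steps with probability at most $2\sqrt{\deg(x')/\deg(x)}\,e^{-D^2/(2i)}$.

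**(B)** (Kyng, Luh and Song [11, Theorem 1.4].) Let $\xi_i$ be independent real random variables with finite supports, let $u_i$ be real vectors, and let $\sigma^2=\|\sum_i\mathrm{Var}(\xi_i)(u_iu_i^T)^2\|$. Some outcome satisfies $\|\sum_i(\xi_i-\mathbb E\xi_i)u_iu_i^T\|\le4\sigma$.

**(C)** (Kirchhoff; see [12, Ch. 4].) In a connected weighted graph, choose a spanning tree with probability proportional to the product of its weights. An edge is in the tree with probability equal to its weight times its effective resistance.

**(D)** (Expanders; see [6].) There is a constant $\Delta_0$ such that, for every $m\ge1$, some multigraph on $m$ nodes has maximum degree at most $\Delta_0$ and has at least $|S|$ edges leaving each set $S$ with $|S|\le m/2$.

As motivation, suppose that $H$ is $b$-regular, its edges have unit cost, and $r=n$. Let each node spread one unit of edge weight according to the endpoint of a lazy random walk of $b^2$ steps. By (A), the new edges have average length $O(b\sqrt{\log n})$, so they cost $O(\sqrt{\log n})\,c(H)$ in total. The new graph has weighted degrees at most one, yet each cut $S$ turns out to have weight $\Omega(f_H(S))$. With bounded degrees, large edge cuts force large node cuts.

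In general, we must adapt the walk to the local costs, confine it to a region of size polynomial in $r$, and remove the weights. Two subroutines are used for the last task.

The first subroutine spreads the edges at a node over other nodes. It is the usual replacement of a node by an expander [19], except that we may not create new nodes. Given a multigraph $G$ on $V$ and a *host* $h(e)\in V$ for each edge $e$, put
$$\|h\|=\sum_{e=uv}\bigl(c(h(e),u)+c(h(e),v)\bigr).$$

**Proposition 4** *There is a multigraph $G^h$ on $V$, of cost at most $\Delta_0\|h\|$, in which each node $v$ has degree at most $\Delta_0(1+2|h^{-1}(v)|)$, and such that $f_G(S)\le d_{G^h}(S)$ for all $S$.*

**Proof:** The *objects of $v$* are $v$ itself and the edges of $G$ at $v$. Let the object $v$ have host $v$. For each $v$, put an expander from (D) on its objects. Replace each expander edge by an edge between the two hosts, and discard loops. This defines $G^h$, and the degree bound is immediate. An edge arising from objects $o,o'$ of $v$ costs at most $c(h(o),v)+c(v,h(o'))$, which gives the cost bound.

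Given $S$, colour an object black if its host is in $S$, and white otherwise. Let $U$ be the set of nodes with more than half of their objects black. An object *dissents at $v$* if it is white and $v\in U$, or black and $v\notin U$. By expansion, the total number of dissents is at most $d_{G^h}(S)$. Each node of $S\triangle U$ dissents at itself, and each edge leaving $U$ dissents at one of its ends. Hence $d_G(U)+|S\triangle U|\le d_{G^h}(S)$. ■

The second subroutine thins out a weighted graph. It samples by effective resistance, as in [20], with extra coordinates that control the number of edges charged to each node.

**Proposition 5** *For every non-negative weighting $y$ of the pairs of $V$, there is a weighted digraph $y'$ whose arcs join pairs of positive $y$-weight, which has at most $384$ arcs leaving each node, and which satisfies $\frac12d_y(S)\le d_{y'}(S)\le\frac32d_y(S)$ for all $S$.*

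**Proof:** Let $\mathcal L$ be the Laplacian of $y$, and let $\mathcal L^{+/2}$ be the square root of its pseudoinverse. For $e=uv$ with $y_e>0$, put $b_e=\sqrt{y_e}\,\mathcal L^{+/2}(\mathbf 1_u-\mathbf 1_v)$ and $\tau_e=\|b_e\|^2$. Then $\sum_eb_eb_e^T$ is the projection onto the range of $\mathcal L$.

In each component, take the random tree of (C) and direct it towards a fixed root. Let $\tau_a$ be the probability that the arc $a$ occurs. The values of the two directions of $e$ sum to $\tau_e$, and the values of the arcs leaving any node sum to at most one. For a direction $a$ of $e$ with tail $v$ and $\tau_a>0$, define
$$u_a=\bigl(\sqrt{\tau_a/\tau_e}\;b_e,\ \sqrt{\tau_a}\,\mathbf 1_v\bigr)\in\mathbb R^V\oplus\mathbb R^V.$$
We have $\|u_a\|^2=2\tau_a$. The positive semidefinite matrix $\sum_au_au_a^T$ has two diagonal blocks of norm at most one, so its norm is at most two.

Let $p_a=\min\{1,256\tau_a\}$, and let $\xi_a$ equal $1/p_a$ with probability $p_a$ and zero otherwise. Then $\mathrm{Var}(\xi_a)\|u_a\|^2\le1/128$, so $\sigma^2\le1/64$. By (B), some outcome has $\|\sum_a(\xi_a-1)u_au_a^T\|\le\frac12$.

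Set $y'_a=\xi_ay_e\tau_a/\tau_e$. The first diagonal block shows that the Laplacian of $y'$ lies between $\frac12\mathcal L$ and $\frac32\mathcal L$, which gives the cut bounds. The second block shows that $\sum\xi_a\tau_a\le\frac32$ over the arcs leaving any node. Each nonzero term is at least $1/256$, so there are at most $384$ such terms. ■

## 3 The example for the lower bound

This section proves Theorem 1. The example is built in three steps.

(1) [CONSTRUCT THE METRIC]
Let $Q=\{-1,1\}^{s^2}$ and $V=Q\times\{1,\dots,s\}$. Call $\{u\}\times\{1,\dots,s\}$ the *fibre* of $u$. The cost between $(u,a)$ and $(v,b)$ is the Hamming distance between $u$ and $v$.

(2) [CONSTRUCT THE NETWORK]
Divide the coordinates into $s$ blocks of size $s$. The graph $H$ has a clique on each fibre. It also joins $(u,a)$ to $(v,a)$ whenever $u,v$ differ in exactly one coordinate and that coordinate is in block $a$. Thus each edge of the cube $Q$ is represented once, each node meets $s$ such edges, and $c(H)=sn/2$.

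(3) [CHOOSE THE SETS]
Since $s^2$ is a power of two, there is a set $Z\subseteq Q$ of $s^2$ pairwise orthogonal vectors, namely the rows of a Hadamard matrix. For $z\in Z\cup(-Z)$, put
$$A_z=\{(u,a)\in V:\ \langle z,u\rangle\ge s/8\}.$$
These sets form $\mathcal A$.

**Proposition 6** *Any two distinct sets $A,B\in\mathcal A$ have $\lambda_H(A,B)\ge n/64$.*

**Proof:** Fix $z$, and write $\phi(u)=\langle z,u\rangle$. Probabilities and expectations refer to a uniformly random $u\in Q$.

First consider $A_z$ and $A_{z'}$ with $z'$ orthogonal to $z$, and write $\phi'(u)=\langle z',u\rangle$. The function $\phi$ takes even values, each with probability at most $1/s$. Hence $\Pr[|\phi|<s/8]\le(s/8+1)/s\le\frac14$, and the same holds for $\phi'$. We can write $\phi=X+Y$ and $\phi'=X-Y$, where $X,Y$ are independent sums of $s^2/2$ random signs. So the distribution of $(\phi,\phi')$ is unchanged when either coordinate is negated. It follows that $|A_z\cap A_{z'}|\ge n/8$, and the one-node paths suffice.

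Now consider $A_z$ and $A_{-z}$. Send flow $\frac14$ along each edge of the cube, in the direction in which $\phi$ decreases. The net outflow at $u$ is $\phi(u)/4$. Since $\mathbb E\phi^2=s^2$ and $\mathbb E\phi^4\le3s^4$, Hölder's inequality gives $\mathbb E|\phi|\ge s/\sqrt3$. Thus the flow decomposes into paths from $\{\phi>0\}$ to $\{\phi<0\}$ of total value
$$|Q|\,\mathbb E|\phi|/8\ge n/(8\sqrt3).$$

Delete the paths that have an end with $|\phi|<s/8$. This loses at most $|Q|s/32=n/32$. Next, reduce path values until each $u$ is an end of at most $s$ units of flow. Since $\max\{0,|\phi|/4-s\}\le\phi^2/(64s)$, this loses at most $n/64$. The remaining value is at least $n(\frac1{8\sqrt3}-\frac3{64})>n/64$.

Transfer this flow to the corresponding edges of $H$, and divide the supply or demand of each $u$ equally over its fibre. Each node gets at most one unit. A node $x$ now has an excess $b_x$ with $|b_x|\le s/4+1\le s/2$, and the excesses in a fibre sum to zero. Cancel them by sending a net flow of $(b_x-b_{x'})/s$ from $x$ to $x'$ on each clique edge $xx'$. No edge carries more than one unit. Integrality of maximum flows gives the required paths. ■

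**Proposition 7** *If $\kappa_{H'}(A_z,A_{-z})\ge j$ for every $z\in Z$, where $j>0$, then $c(H')\ge j^2s^2/(64n)$.*

**Proof:** For an edge $e$ between the fibres of $u$ and $v$, let $\vec e=u-v$, with either choice of sign. Then $\|\vec e\,\|^2=4c_e$.

Fix $z\in Z$. Along any $A_z,A_{-z}$-path, the values $|\langle z,\vec e\,\rangle|$ sum to at least $s/4$. Node-disjoint paths have fewer than $n$ edges in total. By the Cauchy–Schwarz inequality,
$$\sum_{e\in H'}\langle z,\vec e\,\rangle^2\ge\frac{(js/4)^2}{n}.$$
The vectors $z/s$, $z\in Z$, form an orthonormal basis, so $\sum_{z\in Z}\langle z,\vec e\,\rangle^2=4s^2c_e$. Summing over $Z$ gives $4s^2c(H')\ge s^2(js/4)^2/n$. ■

**Proof of Theorem 1:** Part (i) is Proposition 6. For part (ii), take $j=\gamma n/64$ in Proposition 7. This gives $c(H')\ge2^{-18}\gamma^2s^2n=2^{-17}\gamma^2s\cdot c(H)$. ■

**Remark:** The zero costs inside fibres are not essential. Adding a small enough constant to all costs at most doubles $c(H)$ and does not decrease $c(H')$.

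## 4 The construction of a bounded-degree network

Most of the work for Theorem 2 lies in the following statement about edge cuts.

**Theorem 8** *Let $H$ be a simple subgraph of a metric graph with positive costs, and let $2\le r\le n$. There is a multigraph $F$ on $V$, of maximum degree $O(1)$ and cost $O(\sqrt{\log r})\,c(H)$, such that $f_H(S)\le34\,d_F(S)$ whenever $d_F(S)<r$.*

Let $\Gamma_v$ consist of the $r$ nodes nearest to $v$, including $v$, with ties broken arbitrarily. Let $R(v)>0$ be the largest cost from $v$ to a node of $\Gamma_v$. The function $R$ is Lipschitz, and fewer than $r$ nodes $u$ have $c(v,u)<R(v)$. Fix the parameters
$$\beta=\lceil5\sqrt{\ln r}\,\rceil,\qquad\alpha=6(\beta+1),\qquad D=\beta r,\qquad t=r^2,\qquad K=402.$$
We give the whole construction first and analyse it afterwards. Appendix 2 lists the notation.

(1) [CHOOSE A RADIUS FOR EACH NODE]
Let $M$ be the compact convex set of Lipschitz functions $m$ with $0\le m\le R$. Choose $\rho\in M$ to maximize
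$$\sum_{v\in V}\Bigl(\sum_{e\in H:\,v\in e}\alpha c_e\ln\bigl(\alpha c_e+\rho(v)\bigr)-\rho(v)\Bigr).$$
Define the *load* of $v$ by
$$\ell(v)=\sum_{e\in H:\,v\in e}\frac{\alpha c_e}{\alpha c_e+\rho(v)}.$$

(2) [SUBDIVIDE THE SHORT EDGES]
An edge $e=uv$ of $H$ is *short* if $\alpha c_e\le\min\{\rho(u),\rho(v)\}$, and *long* otherwise. Let $L$ be the set of long edges. Form a graph $J$ on a node set $W\supseteq V$ by deleting the long edges and replacing each short edge $e=uv$ by a path of
$$n_e=\bigl\lceil r\alpha c_e/\max\{\rho(u),\rho(v)\}\bigr\rceil$$
edges. Note that $1\le n_e\le r$. Let $\pi:W\to V$ fix $V$ and send all the new nodes on a subdivided edge to the same end of that edge. Distances in $J$ count edges.

(3) [REPLACE THE SHORT EDGES BY RANDOM WALKS]
Put $w(x)=2\deg_J(x)$ for $x\in W-V$, and $w(v)=2\deg_J(v)+r(1+\ell(v))$ for $v\in V$. Let $P$ be the Markov chain that moves from $x$ to each neighbour in $J$ with probability $1/w(x)$, and otherwise stays at $x$. It is reversible with respect to $w$. Since $P(x,x)\ge\frac12$, its eigenvalues lie in $[0,1]$.

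Give the pair $x,x'$ the symmetric weight $q(x,x')=w(x)P^t(x,x')/r$. Call the pair *near* if its distance in $J$ is at most $2D$, and *far* otherwise. For distinct $u,v\in V$, let $y(u,v)$ be the total $q$-weight of the near pairs in $\pi^{-1}(u)\times\pi^{-1}(v)$, plus $1/r$ if $uv$ is a short edge.

(4) [THIN OUT AND ROUND UP]
Apply Proposition 5 to $y$. Let $G$ consist of $\lceil2y'_a\rceil$ copies of each arc $a$ of $y'$, together with the long edges, directed arbitrarily.

(5) [PLACE THE ARCS ON HOSTS]
Each arc of $G$, with tail $v$ say, is either given a host $u$ at price $c(v,u)$, or declared *surplus* at price $R(v)$. Minimize the total price, subject to each node hosting at most $2K$ arcs.

The surplus arcs are sent to the centres of disjoint balls, which are chosen greedily in the manner of [5]. Scan the nodes by increasing $R$, and make $v$ a *centre* if $\Gamma_v$ is disjoint from $\Gamma_p$ for all earlier centres $p$. For each node $v$, there is then a centre $p$ with $R(p)\le R(v)$ and $c(v,p)\le2R(v)$. Let this centre host the surplus arcs with tail $v$. A centre that receives a surplus arc is a *hub*.

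Apply Proposition 4 to $G$ with these hosts, and call the result $G_1$.

(6) [REDUCE THE DEGREES OF THE HUBS]
From the edges of $G_1$ that join two hubs, extract $r$ maximal forests one after another, as in [15]. Delete the remaining edges between hubs, and call the resulting graph $G_2$.

Direct each forest so that all out-degrees are at most one. At most $r$ forest arcs leave a hub $p$; give them distinct hosts in $\Gamma_p$. Every other edge of $G_2$ has an end that is not a hub; let that end be its host. Apply Proposition 4 to $G_2$ with these hosts. The result is $F$.

The analysis starts with the purpose of step (1). The radii are small in total, and yet the loads can be moved cheaply so that each node receives at most one unit.

**Proposition 9** *(i) $\sum_v\rho(v)\le\sum_v\ell(v)\rho(v)\le2\alpha c(H)$.*

*(ii) There are numbers $x_{vu},x_v\ge0$ with $x_v+\sum_ux_{vu}=\ell(v)$ for all $v$, with $\sum_vx_{vu}\le1$ for all $u$, and with*
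$$\sum_{v,u}x_{vu}c(v,u)+\sum_vx_vR(v)\le2\alpha c(H).$$

**Proof:** The second inequality of (i) follows term by term from the definition of $\ell$. The objective in step (1) has gradient $\ell-1$ at $\rho$. So optimality gives, for every $m\in M$,
$$\sum_v(\ell(v)-1)m(v)\le\sum_v(\ell(v)-1)\rho(v)\le2\alpha c(H).\tag{2}$$
Taking $m=0$ completes (i).

For (ii), minimize the displayed cost subject to the stated constraints. The dual linear program maximizes $\sum_v\ell(v)a(v)-\sum_ub(u)$ subject to $b\ge0$, $a\le R$, and $a(v)\le c(v,u)+b(u)$ for all $u,v$. Given a dual solution, put
$$m(v)=\min\bigl\{R(v),\ \min_u(c(v,u)+b(u))\bigr\}.$$
Then $m\in M$ and $a\le m\le b$. By (2), the dual value is at most $2\alpha c(H)$. ■

We also need three counts from step (2). Both ends of a long edge $e$ have $\rho<(\alpha+1)c_e\le2\alpha c_e$, so $e$ contributes more than $\frac13$ to the load of each end. A short edge at $v$ costs less than $R(v)$, and contributes at least $\alpha c_e/(2\rho(v))$ to $\ell(v)$. Since $H$ is simple, every $v\in V$ satisfies
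$$\deg_L(v)\le3\ell(v),\qquad\deg_J(v)<r,\qquad\sum_{\text{short }e\ni v}n_e\le r(2\ell(v)+1).\tag{3}$$

The next two propositions show that the walk smooths every cut and seldom travels far.

**Proposition 10** *For every $S\subseteq W$, there is $U\subseteq W$ with $d_J(U)\le10\,d_q(S)$ and $w(S\triangle U)\le8r\,d_q(S)$.*

**Proof:** Use the inner product weighted by $w$. Put $g=P^t\mathbf 1_S$ and
$$\eta=r\,d_q(S)=\langle\mathbf 1_S,(I-P^t)\mathbf 1_S\rangle.$$
By reversibility, $\sum_xw(x)|g(x)-\mathbf 1_S(x)|=2\eta$. So the set $Y$ of nodes with $|g-\mathbf 1_S|\ge\frac14$ has $w(Y)\le8\eta$, and at most $4\eta$ edges of $J$ meet $Y$.

Every eigenvalue $\mu\in[0,1]$ satisfies $t(1-\mu)\mu^{2t}\le1-\mu^t$. Expanding $\mathbf 1_S$ in eigenvectors therefore gives
$$\sum_{xx'\in J}(g(x)-g(x'))^2=\langle g,(I-P)g\rangle\le\eta/t.\tag{4}$$

Let $U=\{x:g(x)>\theta\}$, with $\theta$ uniform in $[\frac13,\frac23]$. We always have $S\triangle U\subseteq Y$. An edge $xx'$ is cut with probability at most $3|g(x)-g(x')|$. By (4) and Cauchy–Schwarz, the expected number of cut edges that meet $Y$ is at most $3\sqrt{4\eta\cdot\eta/t}=6\eta/r$. A cut edge that avoids $Y$ has $|g(x)-g(x')|>\frac12$, and by (4) there are at most $4\eta/t$ such edges. Hence some $\theta$ gives $d_J(U)\le10\eta/r$. ■

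**Proposition 11** *(i) Every near pair $x,x'$ has $c(\pi(x),\pi(x'))\le\rho(\pi(x))/2$.*

*(ii) For every $S\subseteq W$, the far pairs contribute at most $d_J(S)/r$ to $d_q(S)$.*

**Proof:** (i) The distance in $J$ from $v=\pi(x)$ to $\pi(x')$ is at most $2D+2r=\alpha r/3$. A shortest path between these two nodes consists of whole subdivided edges. Let $\Lambda$ be the total cost of these edges in $H$. Every node of $V$ on the path has $\rho\le\rho(v)+\Lambda$, so each of the edges satisfies $c_e\le n_e(\rho(v)+\Lambda)/(\alpha r)$. Summing gives $\Lambda\le(\rho(v)+\Lambda)/3$, that is, $\Lambda\le\rho(v)/2$.

(ii) Fix a node $x$ that is not isolated in $J$. By (i) and $\rho\le R$, the nodes within distance $D$ of $x$ have fewer than $r$ images under $\pi$. Each image has at most $r^2$ preimages, so there are at most $r^3$ such nodes. All degrees in $J$ are at most $r$.

The chain $P$ is simple random walk with pauses. By (A) and a union bound over times and over nodes at distance exactly $D$, it reaches distance $D$ from $x$ within $t$ steps with probability at most
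$$t\cdot r^3\cdot2\sqrt r\,e^{-D^2/(2t)}=2r^{11/2}e^{-\beta^2/2}\le2r^{-7}.\tag{5}$$

Give a trajectory $x_0,\dots,x_t$ the weight $\frac1rw(x_0)\prod_iP(x_{i-1},x_i)$. Then $q(x,x')$ is the total weight of the trajectories from $x$ to $x'$. Fix an index $i$ and an edge $zz'$ of $J$, and consider the trajectories with $(x_{i-1},x_i)=(z,z')$. We have $w(z)P(z,z')=1$. So, by reversibility, such a trajectory has weight $1/r$ times the probability that two independent walks from $z$ and $z'$ follow $x_{i-1},\dots,x_0$ and $x_i,\dots,x_t$.

If $x_0,x_t$ is a far pair, one of these two walks reaches distance $D$ from its start. By (5), these trajectories have total weight at most $4r^{-8}$. Every trajectory from $S$ to $W-S$ leaves $S$ along one of $d_J(S)$ edges at one of $t$ times. The far pairs therefore contribute at most $4r^{-6}d_J(S)\le d_J(S)/r$. ■

**Proposition 12** *In the graph $G$ of step (4), each node $v$ has out-degree at most $K(1+\ell(v))$. Moreover, $c(G)=O(\alpha)c(H)$, and $f_H(S)\le34\,d_G(S)$ for all $S\subseteq V$.*

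**Proof:** By (3),
$$w(\pi^{-1}(v))\le4\sum_{\text{short }e\ni v}n_e+r(1+\ell(v))\le r(9\ell(v)+5).$$
Hence $d_y(\{v\})\le9\ell(v)+6$. By Proposition 5 and (3), the out-degree of $v$ in $G$ is at most
$$384+3(9\ell(v)+6)+3\ell(v)\le K(1+\ell(v)).$$

By Proposition 11(i) and the definition of a short edge, $y(u,v)>0$ implies $c(u,v)\le\min\{\rho(u),\rho(v)\}$. So $c(G)\le c(H)+K\sum_v(1+\ell(v))\rho(v)$, which is $O(\alpha)c(H)$ by Proposition 9(i).

Let $S\subseteq V$ and $\tilde S=\pi^{-1}(S)$. The number of short edges leaving $S$ equals $d_J(\tilde S)$. By Proposition 11(ii), the extra weights $1/r$ in step (3) make up for the far pairs, so $d_q(\tilde S)\le d_y(S)$.

Apply Proposition 10 to $\tilde S$ to obtain $\tilde U$, and put $U=\tilde U\cap V$. At most $d_J(\tilde U)\le10\,d_y(S)$ short edges leave $U$, and
$$\sum_{v\in S\triangle U}(1+\ell(v))\le w(\tilde S\triangle\tilde U)/r\le8\,d_y(S).$$
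By (3), at most $d_L(S)+3\sum_{v\in S\triangle U}\ell(v)$ long edges leave $U$. Therefore
$$d_H(U)+|S\triangle U|\le d_L(S)+34\,d_y(S)\le34\,d_G(S),$$
because $d_G(S)\ge d_L(S)+2d_{y'}(S)\ge d_L(S)+d_y(S)$. ■

**Proposition 13** *The graph $F$ has maximum degree $O(1)$ and cost $O(\alpha)c(H)$.*

**Proof:** The minimization in step (5) is a transportation problem with integral supplies and capacities, so any fractional solution bounds its optimum. Take the numbers from Proposition 9(ii). Let $v$ keep $K$ units, send $Kx_{vu}$ further units to each $u$, and declare $Kx_v$ units surplus. By Proposition 12, these amounts can be scaled down to total the out-degree of $v$. Each node receives at most $2K$ units. So the optimal price is at most $2K\alpha c(H)$.

The cost from the tail of an arc to its host is at most twice the price of the arc. Thus the hosts $h$ of step (5) have $\|h\|\le c(G)+8K\alpha c(H)$, and $c(G_1)=O(\alpha)c(H)$.

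Let $\nu(p)\ge1$ be the number of surplus arcs hosted by the hub $p$. Each of them has price at least $R(p)$, so
$$\sum_p\nu(p)R(p)\le2K\alpha c(H).\tag{6}$$
By Proposition 4, a hub $p$ has degree $O(\nu(p))$ in $G_1$, and all other nodes have degree $O(1)$.

The sets $\Gamma_p$ of the hubs are disjoint. So in step (6) each node hosts at most one forest arc and $O(1)$ other edges. By (6), these hosts $h'$ satisfy
$$\|h'\|\le c(G_2)+2\sum_pR(p)\deg_{G_1}(p)=O(\alpha)c(H).$$
Proposition 4 now gives both claims. ■

**Proof of Theorem 8:** Since $\alpha=O(\sqrt{\log r})$, Proposition 13 gives the bounds on degree and cost.

Suppose that $d_F(S)<r$. By Proposition 4, some $U_1$ satisfies $d_{G_2}(U_1)+|S\triangle U_1|\le d_F(S)<r$. No edge deleted in step (6) leaves $U_1$, since otherwise each of the $r$ maximal forests would have an edge leaving $U_1$. Hence $d_{G_1}(U_1)=d_{G_2}(U_1)$. By Proposition 4 again, some $U_2$ satisfies $d_G(U_2)+|U_1\triangle U_2|\le d_{G_1}(U_1)$. Together these give $d_G(U_2)+|S\triangle U_2|\le d_F(S)$. Finally, by Proposition 12,
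$$f_H(S)\le f_H(U_2)+|S\triangle U_2|\le34\,d_G(U_2)+|S\triangle U_2|\le34\,d_F(S).\qquad■$$

## 5 The network for node-disjoint paths

We obtain $H'$ as a power of $F$. A node cut in the power contains many layers of $F$, and one of these layers gives a small edge cut.

**Proof of Theorem 2:** We may assume that $n\ge2$. Since $\lambda_H\le n$, we may also assume that $r\le n$. Finally, we may assume that all costs are positive: add a constant to them and let it tend to zero, noting that there are only finitely many choices for $H'$.

Take $F$ from Theorem 8, and let the absolute constant $\Delta\ge2$ bound its degrees. Put $m=\lceil34\Delta/\epsilon\rceil$. Let $H'$ join every two distinct nodes that are connected by a path of at most $m$ edges in $F$. The degrees of $H'$ are at most $2\Delta^m$. Each edge of $F$ lies on at most $m^2\Delta^m$ such paths, so the triangle inequality gives $c(H')\le m^2\Delta^mc(F)$. These are the claimed bounds on degree and cost.

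Write $N[S]$ for $S$ together with its neighbours in $H'$. We claim that if $N[S]-S\subseteq X$ and $|X|<r$, then some $U$ with $S\subseteq U\subseteq N[S]$ satisfies
$$\lambda_H(A,B)\le\epsilon|X|+|A-U|+|B\cap U|.\tag{7}$$
For $0\le i<m$, let $U_i$ be the set of nodes within $i$ edges of $S$ in $F$. The $m$ cuts of $F$ defined by these sets are edge-disjoint, and each of their edges has an end in $X$. So one of the sets, say $U$, has $d_F(U)\le\Delta|X|/m\le\epsilon|X|/34<r$. Theorem 8 gives $f_H(U)\le\epsilon|X|$, and (7) follows from (1).

For part (i), suppose that $\kappa_{H'}(A,B)<r$. By Menger's theorem, some set $X$ of $\kappa_{H'}(A,B)$ nodes meets every $A,B$-path of $H'$. Let $S$ be the set of nodes reachable from $A-X$ in $H'-X$. Then $N[S]-S\subseteq X$ and $S\cap B=\emptyset$. For the set $U$ in (7), $A-U$ and $B\cap U$ are disjoint subsets of $X$. Hence $\lambda_H(A,B)\le(1+\epsilon)|X|$, which implies (i).

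For part (ii), suppose that $\kappa^\circ_{H'}(A,B)<r$. Give each node separate copies for use as a first, interior and last node, and apply Menger's theorem to the resulting digraph. Any walk contains a path with the same ends and no new interior nodes. So we obtain sets $A_0,B_0,X$, of total size at most $\kappa^\circ_{H'}(A,B)$, such that every walk in $H'$ from $A-A_0$ to $B-B_0$ has an interior node in $X$.

Call a walk *free* if it starts in $A-A_0$ and has no interior node in $X$. Let $S$ consist of $A-A_0$ and those last nodes of free walks that are not in $X$. Every node of $N[S]$ is the last node of a free walk. Therefore $N[S]-S\subseteq X$ and $N[S]\cap B\subseteq B_0$. Now (7) gives
$$\lambda_H(A,B)\le|X|+|A_0|+|B_0|\le\kappa^\circ_{H'}(A,B).\qquad■$$

**Proof of Corollary 3:** The upper bounds follow from Theorem 2, with $\epsilon=1-\gamma$ for $\kappa$ and $\epsilon=1$ for $\kappa^\circ$. For the lower bounds, let $r$ be large, and take the largest $s$ in Theorem 1 whose requirement $k$ is at most $r$. The requirement for $2s$ exceeds $r$, so $\log_2r\le5s^2$. Theorem 1 now gives $\Pi(r)=\Omega(\gamma^2\sqrt{\log r})$. For $\kappa^\circ$, use $\kappa\ge\kappa^\circ/3$ and apply Theorem 1 with $\gamma=\frac13$. ■

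## Appendix 1: An example for $\epsilon=0$

Take $r\ge2$ nodes with unit costs, and let $H$ be a path through all of them. For distinct nodes $a,b$, put $A=V-\{b\}$ and $B=V-\{a\}$. The $a,b$-path of $H$ and the $r-2$ one-node paths in $A\cap B$ show that $\lambda_H(A,B)=r-1$.

Suppose that $H'$ has $r-1$ node-disjoint $A,B$-paths. Then every node of $A$ starts one of them, so the path from $a$ avoids $A\cap B$ and must be the edge $ab$. Hence a graph with $\kappa_{H'}\ge\lambda_H$ for all pairs of sets is complete, and it costs $(r/2)\,c(H)$.

## Appendix 2: Notation for Section 4

| Symbol | Meaning |
|---|---|
| $\Gamma_v$, $R(v)$ | the $r$ nodes nearest to $v$, and the largest cost from $v$ to them |
| $\rho(v)$, $\ell(v)$ | radius and load of $v$ |
| $\alpha$, $\beta$ | parameters of order $\sqrt{\log r}$ |
| $L$ | long edges of $H$ |
| $J$, $W$, $\pi$ | subdivision of the short edges, its nodes, and the map to $V$ |
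| $P$, $w$, $t$ | the walk on $J$, its node weights, and its length |
| $2D$ | largest distance in $J$ of a near pair |
| $q$, $y$ | weights on pairs of $W$ and of $V$ |
| $G$, $G_1$, $G_2$, $F$ | graphs built in steps (4)–(6) |

## References

[1] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.* **2**, 137–172, 1992.

[2] D. Bienstock, E. Brickell and C. Monma, "On the structure of minimum-weight $k$-connected spanning networks," *SIAM J. Discrete Math.* **3**, 320–329, 1990.

[3] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.* **109**, 399–405, 1985.

[4] M. Charikar, T. Leighton, S. Li and A. Moitra, "Vertex sparsifiers and abstract rounding algorithms," *Proc. 51st IEEE FOCS*, 2010. arXiv:1006.4536.

[5] J. Cheriyan and A. Vetta, "Approximation algorithms for network design with metric costs," version of 28 April 2005. Conference version in *Proc. 37th ACM STOC*, 2005.

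[6] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.* **43**, 439–561, 2006.

[7] S. Khuller and B. Raghavachari, "Improved approximation algorithms for uniform connectivity problems," *J. Algorithms* **21**, 434–450, 1996.

[8] G. Kortsarz, R. Krauthgamer and J. R. Lee, "Hardness of approximation for vertex-connectivity network design problems," *SIAM J. Computing* **33**, 704–720, 2004.

[9] G. Kortsarz and Z. Nutov, "Approximating node connectivity problems via set covers," *Algorithmica* **37**, 75–92, 2003.

[10] T. C. Kwok and L. C. Lau, "Lower bounds on expansions of graph powers," *Proc. APPROX/RANDOM*, LIPIcs **28**, 313–324, 2014.

[11] R. Kyng, K. Luh and Z. Song, "Four deviations suffice for rank 1 matrices," *Adv. Math.* **375**, 2020. arXiv:1901.06731.

[12] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

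[13] K. Makarychev and Y. Makarychev, "Metric extension operators, vertex sparsifiers and Lipschitz extendability," *Israel J. Math.* **212**, 913–959, 2016.

[14] A. Moitra, "Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size," *Proc. 50th IEEE FOCS*, 2009.

[15] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica* **7**, 583–596, 1992.

[16] A. Naor, "De-Höldering factorization," arXiv:2609.07564, 2026.

[17] A. Naor, Y. Peres, O. Schramm and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.* **134**, 165–197, 2006.

[18] OpenAI, "Metric Markov cotype two of $\ell_1$," preprint, github.com/openai/math, October 2026.

[19] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. System Sci.* **43**, 425–440, 1991.

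[20] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Computing* **40**, 1913–1926, 2011.

[21] N. Th. Varopoulos, "Long range estimates for Markov chains," *Bull. Sci. Math.* **109**, 225–252, 1985.
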